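# Time-Optimal Online Quantum State Tomography at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a rank-$r$ state in dimension $d$ to trace-norm error $\epsilon$ requires $\Theta(rd/\epsilon^2)$ copies. A running time of the same order has been known only for pure states. We give an online algorithm that uses $O(rd\log d/\epsilon^2)$ copies, $\widetilde O(rd)$ qubits and words of memory, and

$$\widetilde O\big(rd/\epsilon^2+r^{3/2}d/\epsilon\big)$$

elementary gates and arithmetic operations in total. For every rank and every $\epsilon\le r^{-1/2}$, this running time is optimal among all tomography algorithms, up to logarithmic factors. The algorithm couples each mini-batch of copies weakly to an array of pointer registers, so that one copy contributes to $\Theta(rd)$ Pauli expectation values at once. It then runs stochastic mirror descent on the readings. It needs no Schur transform, QRAM, warm start or bound on the condition number, and it tracks a drifting state at nearly the minimax rate. We also show that, at full rank, extending time-optimality to polynomially larger $\epsilon$ would give a nearly linear-time quantum algorithm for approximate matrix products of a shape for which none is known.

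## 1 Introduction

### 1.1 Background

In quantum state tomography (QST) we receive copies of an $n$-qubit state $\rho_\star$ of rank at most $r$ and must describe it to trace-norm error $\epsilon$. Put $d=2^n$. With unrestricted measurements, $\Theta(rd/\epsilon^2)$ copies are necessary and sufficient [2, 3, 4]. If the copies are measured one at a time, even adaptively, the number is $\Theta(r^2d/\epsilon^2)$ [5].

Running time is much less well understood. Cai, Jiao, Li, Lu, Yang and You [1] approached it through online optimization. Their stochastic gradient descent (SGD) stores a $d\times r$ factor and updates it from mini-batches of Pauli expectation values. From a warm start it takes $\widetilde O(\kappa^2r^2d^2)$ arithmetic operations and $\widetilde O(\kappa^2r^2d^2/\epsilon^2)$ copies, where $\kappa$ is the condition number. Other online methods appear in [6, 7]. Every copy costs at least one operation, so no single-copy method can run in time $o(r^2d/\epsilon^2)$.

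Collective measurements avoid this bound on copies, and they can be performed with limited memory [8] or in polynomial time [9]. These implementations use the Schur transform, and their known cost outweighs the saving in copies. For pure states, Grewal, Gupta, He, Sen and Singhal [10] and Sen [11] obtained time nearly linear in the optimal number of copies. Sen poses the mixed-state case, formulated for infidelity, as the main open question of [11].

Our starting point is a coincidence in the parameters of [1]. That algorithm spends $\widetilde O(rd/\epsilon^2)$ shots on *each* of its $\widetilde\Omega(rd)$ observables. Thus the budget for one observable already equals the optimal copy complexity of the whole problem. We show that the observables can share these copies, at polylogarithmic cost per copy when $\epsilon\le r^{-1/2}$.

### 1.2 Main Results

**Theorem 1 (Informal).** *Let $1\le r\le d$ and $0<\epsilon\le 1$. A one-pass algorithm with nonadaptive measurements, given copies of any state $\rho_\star$ of rank at most $r$, outputs $U\in\mathbb C^{d\times r}$ with $\|UU^\dagger-\rho_\star\|_1\le\epsilon$ with probability at least $1-1/d$. It uses*

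- *$O(rd\log d/\epsilon^2)$ copies;*
- *$\widetilde O(rd/\epsilon^2+r^{3/2}d/\epsilon)$ gates and classical operations;*
- *$\widetilde O(rd)$ qubits and classical words.*

For $\epsilon\le r^{-1/2}$ the time is $\widetilde O(rd/\epsilon^2)$, which matches the lower bound on the number of copies. This range contains the whole convergence basin of [1], since a rank-$r$ estimate within Frobenius distance $\lambda_r(\rho_\star)/3$ has trace-norm error below $r^{-1/2}$. For every $\epsilon$, the time is smaller than the single-copy bound by a factor $\widetilde\Omega(\sqrt r)$. To our knowledge, no earlier published algorithm goes below that bound in total time.

**Table 1.** Resources for trace-norm error $\epsilon$, without logarithmic factors.

| Method | Measurements | Copies | Total time |
|---|---|---|---|
| SGD [1] | Pauli observables | $\kappa^2r^2d^2/\epsilon^2$ | at least the number of copies |
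| Hamiltonian updates [7] | single-copy | $r^2d/\epsilon^4$ | $r^{5/2}d^2/\epsilon^5$ |
| Lower bound [5] | single-copy | $r^2d/\epsilon^2$ | $r^2d/\epsilon^2$ |
| Pure states [10, 11] | single-copy | $d/\epsilon^2$ | $d/\epsilon^2$ |
| Random purification [9] | collective | $rd/\epsilon^2$ | $\mathrm{poly}(d,1/\epsilon)$ |
| **This work** | collective | $rd/\epsilon^2$ | $rd/\epsilon^2+r^{3/2}d/\epsilon$ |
| Lower bound [4] | arbitrary | $rd/\epsilon^2$ | $rd/\epsilon^2$ |

The formal statement, Theorem 3, also allows copies that differ from one another and are only approximately of low rank. This gives a nearly optimal solution to the tracking problem that motivates [1] (Corollary 1).

The result has three limitations. Unlike [1], it uses a quantum memory. Its guarantee is in trace norm, and we do not obtain the optimal rate in infidelity. For $\epsilon>r^{-1/2}$, its time exceeds the lower bound by a factor $\epsilon\sqrt r$. Theorem 4 identifies a matrix multiplication barrier at exactly this threshold.

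### 1.3 Overview of the algorithm and its analysis: $r=d$

Store a small Hermitian matrix $H$ in superposition, with one register, or *pointer*, per real coordinate. Apply $e^{iH}$ to each of $L$ copies and discard them. The pointers acquire a phase of roughly $e^{iL\operatorname{Tr}(H\rho_\star)}$, so their momenta estimate $L\rho_\star$.

**Accuracy.** Entries of size $\sqrt{d/L}$ balance the uncertainty of the momenta against the disturbance of the copies. A second-moment calculation does not give the right error, because the disturbance is small in trace norm but can be large in Frobenius norm. Moreover, the disturbance depends on the positions, which do not commute with the measured momenta. We control it through an exact commutator identity for resolvents.

**Time.** The Hamiltonian is dense but weak, so $\widetilde O(1+\epsilon\sqrt d)$ queries to its entries implement $e^{iH}$. A single query to the pointers costs about $d^2$ gates. A sorting network answers $d^2$ queries at the same price, which is why we process the copies in mini-batches.

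**Lower rank.** We apply a random Clifford unitary and measure only diagonal blocks of size $O(r)$. Each stage uses logarithmically many such measurements to halve the error.

Pointer measurements go back to von Neumann and to Arthurs and Kelly [12]. Weak collective couplings are used for estimation in [13, 14], and a matrix in superposition is used for tomography with state-preparation unitaries in [15]. Shared lookups come from [16] and underlie mass-production results such as [17]. The decoder combines sketched matrix multiplicative weights [18] with restarts for sharp objectives [19]. Cho and Kim [20] also refine an estimate from residuals in a few Clifford bases.

## 2 Preliminaries

Assume $d\ge4$. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The sum of the $k$ largest singular values is $\|\cdot\|_{(k)}$, and $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$.

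Time counts one- and two-qubit gates, single-qubit measurements and classical operations. As in [1], classical arithmetic has unit cost. The notation $\widetilde O$ hides powers of logarithms of the parameters. Fix $\omega=2.38$, a valid exponent for matrix multiplication [21].

Let $k$ be the least power of two with $k\ge\min\{2r,d\}$, and put $m=kd$. Let $\mathbb B$ be the $m$-dimensional real space of Hermitian matrices that are block diagonal with consecutive $k\times k$ blocks. It is spanned by the Pauli observables

$$\{I,\mathsf Z\}^{\otimes(n-\log_2k)}\otimes\{I,\mathsf X,\mathsf Y,\mathsf Z\}^{\otimes\log_2k}.$$

The orthogonal projection $\mathcal P$ onto $\mathbb B$ preserves the trace and contracts the trace norm. For a Clifford unitary $C$, put $\mathcal P_C(A)=C^\dagger\mathcal P(CAC^\dagger)C$. This map retains $m$ Pauli coefficients of $A$.

Let $E_1,\dots,E_m$ be the orthonormal basis of $\mathbb B$ formed by $e_{jj}$, $(e_{jl}+e_{lj})/\sqrt2$ and $i(e_{jl}-e_{lj})/\sqrt2$, with $j<l$ in one block. Put $H(x)=\sum_\alpha x_\alpha E_\alpha$. For indices in a common block,

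$$\sum_\alpha(E_\alpha)_{ab}(E_\alpha)_{b'a'}=\delta_{aa'}\delta_{bb'},\qquad\text{and hence}\qquad\sum_\alpha E_\alpha^2=kI.\tag{1}$$

We use four known results.

**(F1) Parallel lookup [16].** For a table of $m$ words and $B$ addresses, all held in quantum registers of polylogarithmic length, the map
$$|x\rangle|a_1,\dots,a_B\rangle|y_1,\dots,y_B\rangle\mapsto|x\rangle|a_1,\dots,a_B\rangle|y_1\oplus x_{a_1},\dots,y_B\oplus x_{a_B}\rangle$$
has an explicit circuit with $\widetilde O(m+B)$ gates and ancillas.

**(F2) Hamiltonian simulation [22, 23].** Let $H$ be Hermitian and let a unitary $O$ satisfy $\langle0|O|0\rangle=H/\lambda$. There is a circuit $\mathcal W$ with $\|\mathcal W(|0\rangle\otimes I)-|0\rangle\otimes e^{iH}\|\le\zeta$. It uses $\widetilde O(1+\lambda)$ gates and calls to controlled $O^{\pm1}$. It depends only on $\lambda$, $\zeta$ and the register sizes, and it can be generated in time $\widetilde O(1+\lambda)$.

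**(F3) Linear algebra [24, 25].** A QR factorization of a $d\times k$ matrix takes $\widetilde O(dk^{\omega-1})$ operations. For a Hermitian $k\times k$ matrix $A$, one can find $V$ and a real diagonal $D$ with $\|A-VDV^\dagger\|\le\zeta\|A\|$ and $\|V^\dagger V-I\|\le\zeta$ in $\widetilde O(k^\omega)$ operations.

**(F4) Clifford sampling [26].** A uniformly random Clifford unitary can be sampled in time $\mathrm{poly}(n)$, as a circuit of $O(n^2)$ gates.

## 3 Mini-batch Pointer Measurements for Online QST

### 3.1 Expected error of one round

Let $L$ be a positive multiple of $m$ and let $Q$ be the least power of two with $Q\ge16L$. Put

$$w=\sqrt{d/L},\qquad h=\sqrt{kd/L}\le1,\qquad g=2w/Q.$$

> **Algorithm 1: Pointer measurement on $L$ copies**
>
> 1. Draw $u,v$ independently and uniformly from $[0,1)^m$. Prepare pointer $\alpha\in\{1,\dots,m\}$ in the state $\sqrt{2/Q}\sum_{j=0}^{Q-1}\sin(\pi(j+u_\alpha)/Q)|j\rangle$. Its basis state $|j\rangle$ represents the position $x_\alpha=-w+g(j+u_\alpha)$.
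> 2. Repeat $L/m$ times: receive $m$ copies, apply $e^{iH(x)}$ to each of them controlled on the pointers, and discard them.
> 3. On pointer $\alpha$, apply the phase $|j\rangle\mapsto e^{-2\pi ijv_\alpha/Q}|j\rangle$ and the inverse quantum Fourier transform. Measure to get $l_\alpha\in\{-Q/2,\dots,Q/2-1\}$.
> 4. Set $p_\alpha=\pi(l_\alpha+v_\alpha)/w$ and output $Y=H(p)/L$.

**Theorem 2.** *Algorithm 1 has a finite-precision implementation with time $\widetilde O(L+k\sqrt{dL})$ and memory $\widetilde O(kd)$ such that, on every input $\sigma_1\otimes\dots\otimes\sigma_L$,*

$$\mathbb E\min\{\|Y-\mathcal P(\bar\sigma)\|_1,1\}\le5\sqrt{kd/L},\qquad\bar\sigma=\frac1L\sum_i\sigma_i.$$

The proof is in Section 5.1.

For comparison, measuring each of the $m$ Pauli observables $L$ times gives expected trace-norm error at most $\sqrt{kd/L}$. Theorem 2 matches this bound up to a constant with $m$ times fewer copies. For $k=d$, it already gives tomography with $O(d^2/\epsilon^2)$ copies and constant success probability.

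### 3.2 Probabilistic convergence

Fix $\gamma=10^{-4}$ and $\ell=k/\gamma^2$. We have not optimized the constants.

> **Algorithm 2: Restarted mirror descent for online QST**
>
> Set $X=0$ and $J=\lceil\log_2(2/\epsilon)\rceil$. For each stage $j=0,\dots,J-1$:
>
> 1. Set $R=2^{-j}$, $\delta_j=2^{j-J}\delta$, $L=100kd/(\gamma R)^2$, $T=\lceil18\gamma^{-2}\log(2d/\delta_j)\rceil$ and $S=0$. Let $q$ be a Taylor polynomial of $e^{y/2}$, of degree $O(T)$, with $|q(y)^2e^{-y}-1|\le\gamma$ for $|y|\le\gamma T$.
> 2. For $t=1,\dots,T$:
>    - Draw $\Omega$ uniformly from $\{\pm1,\pm i\}^{d\times\ell}$. Set $F_\pm=q(\pm S)\Omega$ and
>    $$\widetilde W_t=\frac{F_+F_+^\dagger-F_-F_-^\dagger}{\|F_+\|_{\rm F}^2+\|F_-\|_{\rm F}^2}.$$
>    - Draw a uniform Clifford unitary $C_t$. Run Algorithm 1 on $L$ fresh copies, applying $C_t$ to each on arrival. From its output $Y$, set $Y_t=C_t^\dagger YC_t$.
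>    - Set $\Delta_t=\big(Y_t-\mathcal P_{C_t}(X+R\widetilde W_t)\big)/R$. Find a Hermitian $G_t$ in the range of $\mathcal P_{C_t}$ with $\|G_t\|\le1$ and $\langle G_t,\Delta_t\rangle\ge\|\Delta_t\|_1-\gamma$.
>    - Update $S\leftarrow S+\gamma G_t$.
> 3. Set $A=X+\frac RT\sum_t\widetilde W_t$. Replace $X$ by a matrix $X^+\succeq0$ of rank at most $r$ such that
> $$\|A-X^+\|_\bullet\le\|A-B\|_\bullet+\gamma R\tag{2}$$
> for all $B\succeq0$ of rank at most $r$, both for $\|\cdot\|_\bullet=\|\cdot\|_1$ and for $\|\cdot\|_\bullet=\|\cdot\|_{(k)}$.
>
> Output a $d\times r$ factor $U$ of $X/\operatorname{Tr}X$, or of any pure state if $X=0$.

All matrices are stored through thin factors, or through Clifford circuits and diagonal blocks.

**Theorem 3 (Formal statement of Theorem 1).** *Let $0<\epsilon,\delta\le1$. Suppose the input is a product of states $\rho_1,\rho_2,\dots$, and some state $\rho_\star$ of rank at most $r$ satisfies $\|\rho_i-\rho_\star\|_1\le\nu$ for all $i$. The value of $\nu$ need not be known. With probability at least $1-\delta$, Algorithm 2 returns $U$ with*

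$$\|UU^\dagger-\rho_\star\|_1\le\max\{\epsilon,\ 14\nu/\gamma\}.$$

*It uses $O(rd\log(d/\delta)/\epsilon^2)$ copies, time $\widetilde O(rd/\epsilon^2+r^{3/2}d/\epsilon)$, and $\widetilde O(rd)$ qubits and words.*

The proof is in Section 5.3.

**Remark 1.** Decoding takes $\widetilde O(r^{\omega-1}d)$ operations, or $\widetilde O(r^2d)$ with ordinary matrix multiplication. Time-optimality for $\epsilon\le r^{-1/2}$ therefore does not depend on fast matrix multiplication.

**Remark 2.** Algorithm 1 can be replaced by $L$ two-outcome measurements of each of the $m$ observables. Algorithm 2 then uses the hardware of [1], with correlated choices of observables. It needs $\widetilde O(rd)$ observables, $\widetilde O(r^2d^2/\epsilon^2)$ copies and $\widetilde O(r^{\omega-1}d)$ operations on the empirical means.

## 4 Discussion on tracking and on the accuracy threshold

**Tracking.** Suppose we receive one copy of each of $\rho_1,\rho_2,\dots$. These states have rank at most $r$ and satisfy $\|\rho_{i+1}-\rho_i\|_1\le\beta$ for a known $\beta>0$.

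**Corollary 1.** *Suppose $\epsilon:=(\beta rd\log(d/\delta))^{1/3}\le1$, and run Algorithm 2 repeatedly on consecutive windows. At each time $i$ after the first window, the latest output is within $O(\epsilon)$ of $\rho_i$ with probability at least $1-\delta$. The amortized time per copy is $\widetilde O(1+\epsilon\sqrt r)$.*

*Conversely, let $r\le d/2$ and $\beta rd\le1$, and let $rd$ exceed an absolute constant. For every algorithm there are sequences on which its error, at an arbitrarily late time, is $\Omega\big((\beta rd/\log(1/\beta))^{1/3}\big)$ with probability at least $1/2$.*

**The threshold $\epsilon=r^{-1/2}$.** Fast tomography can be used to multiply matrices.

**Theorem 4.** *Suppose an algorithm learns every $d$-dimensional state to trace-norm error $\epsilon$, with probability $2/3$, in time $\mathcal T$. Its output may be a matrix, a $d\times d$ factor or an eigendecomposition. Then a quantum algorithm running in time $\widetilde O(\mathcal T+dD+d^\omega)$, given $A,B\in\mathbb C^{(d/2)\times D}$, outputs a matrix $\widehat M$ with*

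$$\|\widehat M-AB^\dagger\|_1\le2\epsilon\|A\|_{\rm F}\|B\|_{\rm F}$$

*with probability at least $3/5$.*

Both statements are proved in Section 5.4.

To interpret Theorem 4, take $D=d^{1+a}$ with $a\ge\omega-2$, and let $\epsilon$ be a small constant times $d^{-a/2}$. For random sign matrices, this asks for the product to small constant relative error. Time-optimal tomography would compute it in time $\widetilde O(dD)$, nearly linear in the input size.

Amplitude estimation of each entry takes time $\widetilde O(dD+d^2\sqrt D)$, which is exactly the bound of Theorem 1 at $r=d$. This is nearly linear precisely when $a\ge1$. We know of no nearly linear-time algorithm, classical or quantum, for any $a<1$. Theorem 4 is a reduction and gives no unconditional lower bound.

## 5 Proofs

We first analyze the measurement, then prove three lemmas about the decoder, and finally assemble the main results.

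### 5.1 Proof of Theorem 2

We begin with continuous pointers. Let $\phi(x)=\prod_\alpha w^{-1/2}\cos(\pi x_\alpha/2w)$ on $[-w,w]^m$, and $\phi=0$ elsewhere. Let $\psi_i$ purify $\sigma_i$. After the interaction, the joint wave function is

$$\Psi(x)=\phi(x)\bigotimes_{i=1}^L(e^{iH(x)}\otimes I)\psi_i.$$

This is a unit vector in a space $\mathcal K$ of vector-valued $L^2$ functions, and its first derivatives are square integrable. Let $p_\alpha=-i\partial_\alpha$. Measuring $p$ gives an outcome with density $\|\widehat\Psi(p)\|^2$, where $\widehat\Psi$ is the unitary Fourier transform.

**Lemma 1.** *The error $Z(p)=H(p)/L-\mathcal P(\bar\sigma)$ satisfies $\mathbb E\|Z(p)\|_1\le4h$.*

*Proof.* Put $\tau=h/d$ and $M(p)=\frac2\pi\arctan(Z(p)/\tau)$. Then $M\in\mathbb B$ and $\|M\|\le1$. For real $z$,

$$|z|-\tfrac2\pi z\arctan(z/\tau)=\tfrac2\pi|z|\arctan(\tau/|z|)\le2\tau/\pi.$$

Consequently,

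$$\mathbb E\|Z\|_1\le2h/\pi+\mathbb E\operatorname{Tr}(MZ).\tag{3}$$

Define

$$V_s(x)=e^{isH(x)},\qquad\Gamma_\alpha(x)=\int_0^1V_{-s}E_\alpha V_s\,ds,\qquad b_\alpha(x)=\operatorname{Tr}(\Gamma_\alpha\bar\sigma).$$

Write $M_\alpha=\operatorname{Tr}(ME_\alpha)$. Then $\mathbb E\operatorname{Tr}(MZ)=I_1+I_2$, where

$$I_1=\sum_\alpha\big\langle M_\alpha\Psi,(p_\alpha/L-b_\alpha)\Psi\big\rangle,\qquad I_2=\sum_\alpha\big\langle\Psi,M_\alpha\big(b_\alpha-\operatorname{Tr}(E_\alpha\bar\sigma)\big)\Psi\big\rangle.$$

*Step 1: statistical noise.* Duhamel's formula gives $-i\partial_\alpha V_1=V_1\Gamma_\alpha$. Thus $(p_\alpha-Lb_\alpha)\Psi$ is a sum of $L+1$ terms. In one of them, $\phi$ is replaced by $-i\partial_\alpha\phi$. In each of the others, one $\psi_i$ is replaced by $(\Gamma_\alpha-\operatorname{Tr}\Gamma_\alpha\sigma_i)\psi_i$, which is orthogonal to $\psi_i$. The terms are therefore pairwise orthogonal at every $x$.

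We have $\|\partial_\alpha\phi\|^2=\pi^2/4w^2$. Operator convexity of the square and (1) give $\sum_\alpha\Gamma_\alpha^2\preceq kI$. Hence

$$\sum_\alpha\|(p_\alpha/L-b_\alpha)\Psi\|^2\le\frac{m\pi^2}{4w^2L^2}+\frac kL=\Big(\frac{\pi^2}4+1\Big)\frac kL.$$

Since $\sum_\alpha M_\alpha^2=\|M\|_{\rm F}^2\le d$, Cauchy–Schwarz gives $|I_1|\le1.87h$.

*Step 2: disturbance.* Regard $M$, $Z$ and $V_s$ as operators on $\mathbb C^d\otimes\mathcal K$, that is, as matrices whose entries act on $\mathcal K$. Let $\varphi$ denote expectation in the state $\bar\sigma\otimes\Psi\Psi^\dagger$. Since $\sum_\alpha M_\alpha E_\alpha=M$,

$$\sum_\alpha M_\alpha b_\alpha=\int_0^1\sum_{j,j',l,l'}\bar\sigma_{l'l}\,M_{jj'}(V_{-s})_{lj}(V_s)_{j'l'}\,ds.$$

Moving $(V_{-s})_{lj}$ to the left of $M_{jj'}$ gives

$$I_2=\int_0^1\Big[\varphi(V_s^\dagger MV_s-M)+\varphi\big(\Lambda_s(M)V_s\big)\Big]ds,\tag{4}$$

where the linear map $\Lambda_s$ is defined by

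$$\Lambda_s(A)_{lj'}=\sum_j\big[A_{jj'},(V_{-s})_{lj}\big].$$

Under the density $\phi^2$, the coordinates of $x$ are independent, centered and bounded by $w$. So (1) gives $\varphi(H(x)^2)\le kw^2=h^2$. Write $V_s^\dagger MV_s-M=(V_s-I)^\dagger MV_s+M(V_s-I)$ and apply Cauchy–Schwarz:

$$|\varphi(V_s^\dagger MV_s-M)|\le2\,\varphi\big((V_s-I)^\dagger(V_s-I)\big)^{1/2}\le2sh.\tag{5}$$

*Step 3: the commutator.* For real $t\ne0$ put $K_t=(Z-it)^{-1}$, so that $\|K_t\|\le1/|t|$. Let $f(x)$ be a smooth bounded scalar function with bounded gradient. From $[p_\alpha,f]=-i\partial_\alpha f$ we obtain

$$[K_t,f]=-K_t[Z,f]K_t=\frac iL\sum_\alpha K_tE_\alpha(\partial_\alpha f)K_t.$$

This identity holds on the first Sobolev space, which both $K_t$ and $f$ preserve, and it extends by continuity.

Take $f=(V_{-s})_{lj}$ and use $\partial_\alpha V_{-s}=-i\int_0^sV_{-y}E_\alpha V_{y-s}\,dy$. This gives

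$$\Lambda_s(K_t)_{lj'}=\frac1L\int_0^s\sum_{\alpha,j,a,b,a',b'}(K_t)_{ja}(E_\alpha)_{ab}\,(V_{-y})_{lb'}(E_\alpha)_{b'a'}(V_{y-s})_{a'j}\,(K_t)_{bj'}\,dy.$$

All these matrices are block diagonal, so only indices in the block $\mathcal I$ containing $l$ contribute. The entries of the matrices $V$ commute with one another. Summing over $\alpha$ by (1) therefore yields

$$\Lambda_s(K_t)_{lj'}=\frac1L\int_0^s\Big(\sum_{j\in\mathcal I}(K_tV_{y-s})_{jj}\Big)(V_{-y}K_t)_{lj'}\,dy.$$

The first factor is an operator on $\mathcal K$ of norm at most $k/|t|$, and it is the same throughout the block. The matrix $V_{-y}K_t$ has norm at most $1/|t|$. Thus $\|\Lambda_s(K_t)\|\le sk/(Lt^2)$.

Finally, $M=\frac1\pi\int_\tau^\infty(K_t+K_{-t})\,dt$, with strong convergence. Hence

$$\|\Lambda_s(M)\|\le\frac{2sk}{\pi L\tau}=\frac{2sh}\pi.$$

Together with (4) and (5), this gives $|I_2|\le h+h/\pi$. Substituting in (3), we get $\mathbb E\|Z\|_1\le(2.87+3/\pi)h<4h$. ∎

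*Proof of Theorem 2.*

*Discretization.* First suppose that Algorithm 1 is executed exactly. Write $x(j,u)=-w\mathbf 1+g(j+u)$. Given $u$, the state after step 2 is $g^{m/2}\sum_j|j\rangle\otimes\Psi(x(j,u))$. The output $p\in[-\pi/g,\pi/g)^m$ therefore has density

$$\Big(\frac{g^2}{2\pi}\Big)^m\int_{[0,1)^m}\Big\|\sum_{j\in\mathbb Z^m}e^{-ip\cdot x(j,u)}\Psi(x(j,u))\Big\|^2du=\sum_{z\in\mathbb Z^m}\|\widehat\Psi(p+2\pi z/g)\|^2.$$

The equality is Parseval's identity for the periodic function of $u$ inside the norm. So the output is distributed as the continuous momentum reduced modulo $2\pi/g$.

By Lemma 1, the continuous momentum satisfies $\mathbb E\|p\|_2\le L(1+4h)\le5L$. The reduction therefore changes it with probability at most $5Lg/\pi\le h/4$.

The ideal circuit is $\mathrm{poly}(L)$-Lipschitz in $(u,v)$, and so is $Y$ for a fixed outcome $l$. Rounding $u$ and $v$ to $O(\log L)$ bits thus changes the law of $l$ by at most $h/4$ in total variation, and changes $Y$ by at most $h/4$ in trace norm.

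*Preparation and readout.* To prepare pointer $\alpha$, up to a global phase, apply the Fourier transform to $(e^{2\pi iu_\alpha/Q}|1\rangle-|0\rangle)/\sqrt2$ and then apply the phase $e^{-i\pi j/Q}$. Steps 1, 3 and 4 therefore take time $\widetilde O(m)$.

*Interaction.* Every entry of $H(x)$ has modulus at most $w$. Write a basis state of one copy as $|b,a\rangle$, where $b$ labels the block and $a$ the position within it. Attach an ancilla of $\log_2k$ qubits and a flag qubit. Define a unitary $O$ as follows.

1. Apply Hadamard gates to the ancilla, whose value we call $a'$.
2. Look up the at most two pointers and offsets that determine $H(x)_{(b,a'),(b,a)}$.
3. Rotate the flag so that its amplitude on $|0\rangle$ is $H(x)_{(b,a'),(b,a)}/2w$, and undo the lookup.
4. Swap $a$ and $a'$, and apply Hadamard gates to the ancilla again.

Then $\langle0|O|0\rangle=H(x)/(2kw)$. Apart from the lookups, $O$ costs $\widetilde O(1)$ gates at any inverse-polynomial precision, by reversible arithmetic.

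By (F2), $\widetilde O(1+kw)$ calls to $O$ implement $e^{iH(x)}$. Run this circuit in lockstep on the $m$ copies of a batch, and serve each layer of lookups by (F1). A batch then costs $\widetilde O(m(1+kw))$ gates and $\widetilde O(m)$ qubits. The total time is

$$\widetilde O\big(L(1+kw)\big)=\widetilde O(L+k\sqrt{dL}).$$

The circuit preserves each basis state of the pointers, and (F2) controls the global phase. Its error bound therefore also holds on superpositions of positions. An error of $h/4L$ per copy changes the output law by at most $h/4$ in total variation. Adding the four errors of size $h/4$ to the bound of Lemma 1 proves the theorem. ∎

### 5.2 Key lemmas

For Hermitian $A$, let $f(A)=\mathbb E_C\|\mathcal P_C(A)\|_1$, where $C$ is a uniform Clifford unitary. This function is convex and satisfies $f(A)\le\|A\|_1$. The first lemma shows that it controls the leading singular values.

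**Lemma 2.** *Every Hermitian $A$ satisfies $\|A\|_{(k)}^2\le16f(A)\|A\|_1$.*

*Proof.* Choose a Hermitian $M$ of rank at most $k$ with $\|M\|\le1$ and $\langle M,A\rangle=\|A\|_{(k)}$. Expand it in Pauli observables as $M=\mu I+M_0$, with $M_0=\sum_{P\ne I}\mu_PP$. Then $\|M_0\|\le2$ and $s:=\sum_{P\ne I}\mu_P^2\le k/d$.

Up to signs, the Clifford group is transitive on nonidentity Paulis, and also on ordered pairs of distinct commuting nonidentity Paulis. Let $\pi_1$ and $\pi_2$ be the probabilities that $\mathcal P_C$ retains a given Pauli and a given such pair. Counting gives

$$\pi_1=\frac{m-1}{d^2-1}\ge\frac k{2d},\qquad\pi_2\le\frac{(m-1)(m-2)}{(d^2-1)(d^2/2-2)}\le\frac52\pi_1^2.$$

Anticommuting pairs cancel in the square of any real combination of Paulis. Hence

$$\mathbb E\,\mathcal P_C(M_0)^2=\pi_1sI+\pi_2(M_0^2-sI)\preceq12\pi_1^2I.$$

The matrix $\widetilde M=\mu I+\mathcal P_C(M_0)/\pi_1$ therefore satisfies $\mathbb E\widetilde M=M$ and $\mathbb E\widetilde M^2\preceq M^2+12I\preceq13I$.

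For $\lambda>0$, let $\widetilde M_\lambda$ be $\widetilde M$ with its eigenvalues clipped to $[-\lambda,\lambda]$. It lies in the range of $\mathcal P_C$, so $\langle\widetilde M_\lambda,A\rangle\le\lambda\|\mathcal P_C(A)\|_1$. Since $(|y|-\lambda)_+\le y^2/4\lambda$, we have $\pm(\widetilde M-\widetilde M_\lambda)\preceq\widetilde M^2/4\lambda$. It follows that $\|M-\mathbb E\widetilde M_\lambda\|\le4/\lambda$, and so

$$\|A\|_{(k)}\le\lambda f(A)+4\|A\|_1/\lambda.$$

Minimizing over $\lambda$ proves the claim. ∎

The next lemma compares the sketch with the exact mirror-descent iterate. Let $S$ be the current matrix at the start of round $t$, and define

$$z=\operatorname{Tr}e^S+\operatorname{Tr}e^{-S},\qquad\Sigma_\pm=e^{\pm S}/z,\qquad W_t=\Sigma_+-\Sigma_-.$$

Both $W_t$ and $\widetilde W_t$ have trace norm at most one.

**Lemma 3.** *For every fixed $C$, $\ \mathbb E_\Omega\|\mathcal P_C(\widetilde W_t-W_t)\|_1\le6\gamma$.*

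*Proof.* Put $\widetilde\Sigma_\pm=F_\pm F_\pm^\dagger/(\ell z)$. Its mean is $\Sigma'_\pm=q(\pm S)^2/z$. Since $\|S\|\le\gamma T$, the choice of $q$ gives $\sum_\pm\|\Sigma'_\pm-\Sigma_\pm\|_1\le\gamma$.

For a column $\xi$ of $\Omega$ and fixed vectors $a,b$, the variance of $a^\dagger\xi\xi^\dagger b$ is $\sum_{j\ne l}|a_j|^2|b_l|^2\le\|a\|^2\|b\|^2$. Let $\Pi$ be the rank-$k$ projector of one block of $\mathcal P_C$. Summing the variances of the entries of this block gives

$$\mathbb E\|\Pi(\widetilde\Sigma_\pm-\Sigma'_\pm)\Pi\|_{\rm F}^2\le(\operatorname{Tr}\Pi\Sigma'_\pm)^2/\ell.$$

The expected trace norm of the block is therefore at most $\sqrt{k/\ell}\,\operatorname{Tr}\Pi\Sigma'_\pm=\gamma\operatorname{Tr}\Pi\Sigma'_\pm$. Summing over blocks and signs, the quantity $\eta=\sum_\pm\|\mathcal P_C(\widetilde\Sigma_\pm-\Sigma_\pm)\|_1$ satisfies

$$\mathbb E\eta\le\gamma+\gamma(1+\gamma)\le3\gamma.$$

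Because $\mathcal P_C$ preserves traces, $|\operatorname{Tr}(\widetilde\Sigma_++\widetilde\Sigma_-)-1|\le\eta$. Normalizing $\widetilde\Sigma_+-\widetilde\Sigma_-$ to obtain $\widetilde W_t$ thus moves it by at most $\eta$ in trace norm. Hence $\|\mathcal P_C(\widetilde W_t-W_t)\|_1\le2\eta$. ∎

**Lemma 4.** *Every stage satisfies $\|X^+-X\|_1\le3R$. If stage $j$ starts with $\|X-\rho_\star\|_1\le R$ and $\nu\le\gamma R$, then $\|X^+-\rho_\star\|_1\le R/2$ with conditional probability at least $1-\delta_j$.*

*Proof.* The first claim follows from $\|A-X\|_1\le R$ and (2) with $B=X$.

For the second, put $\Theta=(\rho_\star-X)/R$, so that $\|\Theta\|_1\le1$. Let $a_t=\langle\Theta-W_t,G_t\rangle\in[-2,2]$. We bound these quantities from above and below.

*Upper bound.* Let $z_t$ be the value of $z$ after round $t$, with $z_0=2d$. The Golden–Thompson inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give

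$$z_t\le z_{t-1}\big(1+\gamma\langle W_t,G_t\rangle+\gamma^2\big).$$

The final matrix $S=\gamma\sum_tG_t$ satisfies $\langle S,\Theta\rangle\le\|S\|\le\log z_T$. Hence, on every run,

$$\frac1T\sum_ta_t\le\gamma+\frac{\log2d}{\gamma T}\le2\gamma.\tag{6}$$

*Lower bound.* Write $\Delta_t=D_t+Z_t$, where

$$D_t=\mathcal P_{C_t}(\Theta-\widetilde W_t),\qquad Z_t=\big(Y_t-\mathcal P_{C_t}(\rho_\star)\big)/R.$$

The choice of $G_t$ gives $\langle D_t,G_t\rangle\ge\|D_t\|_1-\gamma-2\|Z_t\|_1$. Since $\|D_t\|_1\le2$, we also have $\langle D_t,G_t\rangle\ge\|D_t\|_1-4$. As $G_t$ lies in the range of $\mathcal P_{C_t}$, it follows that

$$a_t\ge\|D_t\|_1-\gamma-2\min\{\|Z_t\|_1,2\}-\|\mathcal P_{C_t}(\widetilde W_t-W_t)\|_1.\tag{7}$$

Condition on the history $\mathcal F_{t-1}$ before round $t$. The mean of the fresh input states is within $\nu$ of $\rho_\star$. Also $R\le1$ and $h=\gamma R/10$. Theorem 2 therefore gives

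$$\mathbb E\big[\min\{\|Z_t\|_1,2\}\mid\mathcal F_{t-1}\big]\le(10h+\nu)/R\le2\gamma.$$

The Clifford unitary $C_t$ is independent of $\widetilde W_t$, so $\|D_t\|_1$ and $f(\Theta-\widetilde W_t)$ have the same conditional mean. By (7) and Lemma 3,

$$\mathbb E\big[f(\Theta-\widetilde W_t)-a_t\mid\mathcal F_{t-1}\big]\le11\gamma.$$

*Conclusion.* The variables $f(\Theta-\widetilde W_t)-a_t$ lie in $[-2,4]$. By the Azuma–Hoeffding inequality, their average exceeds $12\gamma$ with probability at most $e^{-T\gamma^2/18}\le\delta_j$.

Outside this event, (6) and convexity give $f(\Theta-\overline W)\le14\gamma$ for $\overline W=\frac1T\sum_t\widetilde W_t$. Lemma 2 then yields

$$\|A-\rho_\star\|_{(k)}=R\|\Theta-\overline W\|_{(k)}\le4\sqrt{28\gamma}\,R\le0.22R.$$

The matrix $X^+-\rho_\star$ has rank at most $k$. By (2) with $B=\rho_\star$,

$$\|X^+-\rho_\star\|_1=\|X^+-\rho_\star\|_{(k)}\le0.44R+\gamma R\le R/2.\qquad∎$$

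### 5.3 Proof of Theorem 3

*Accuracy.* Let $j_*$ be the first stage with $\nu>\gamma2^{-j_*}$, or let $j_*=J$ if there is none. Initially $\|X-\rho_\star\|_1=1$. By Lemma 4 and $\sum_j\delta_j\le\delta$, the error after $j_*$ stages is at most $2^{-j_*}$ with probability at least $1-\delta$.

If $j_*=J$, this error is at most $\epsilon/2$. Otherwise, the remaining stages move $X$ by at most $6\cdot2^{-j_*}$, so the final error is at most $7\nu/\gamma$. Since $|\operatorname{Tr}X-1|\le\|X-\rho_\star\|_1$, the output step at most doubles the error. This also holds when $X=0$.

*Copies and gates.* Stage $j$ has $O(\log(d/\delta)+J-j)$ rounds, each using $L=O(kd\,4^j)$ copies. The total is $O(rd\log(d/\delta)/\epsilon^2)$.

By Theorem 2 and (F4), the measurement in one round takes time $\widetilde O(kd\,4^j+k^{3/2}d\,2^j)$. The sum over all rounds is $\widetilde O(rd/\epsilon^2+r^{3/2}d/\epsilon)$.

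*Classical work.* There are $\widetilde O(1)$ rounds. The matrix $S$ is a sum of at most $T$ block-diagonal matrices, each conjugated by a Clifford circuit. Applying such a circuit to a vector costs $O(n^2d)$. Thus multiplying $S$ by a $d\times\ell$ matrix costs $\widetilde O(dk^{\omega-1})$. The same bound holds for computing $F_\pm$ and the blocks of $C_t\Delta_tC_t^\dagger$.

These blocks have norm at most $\mathrm{poly}(d/\epsilon)$, because the output of Algorithm 1 is bounded. Apply (F3) to each block with a small inverse-polynomial $\zeta$, and take $V\operatorname{sign}(D)V^\dagger/(1+\zeta)$. This gives an admissible $G_t$.

For (2), consider the operation that keeps the positive parts of the $r$ largest eigenvalues of a Hermitian matrix. It gives a nearest positive semidefinite matrix of rank at most $r$ in every unitarily invariant norm. Indeed, the distance between two Hermitian matrices in such a norm is at least the distance between their ordered spectra [27, Chapters III and IV].

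The matrix $A$ is given through factors with $\widetilde O(k)$ columns. A QR factorization reduces it to a Hermitian matrix of order $\widetilde O(k)$. Applying (F3) at inverse-polynomial precision and truncating gives (2), at cost $\widetilde O(dk^{\omega-1})$.

The classical work is therefore $\widetilde O(r^{\omega-1}d)\le\widetilde O(r^{3/2}d)$. At all times the algorithm stores $\widetilde O(kd)$ qubits and words. ∎

### 5.4 Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* A window has length $N=O(rd\log(d/\delta)/\epsilon^2)$, so the drift over two windows is at most $2N\beta=O(\epsilon)$. Apply Theorem 3 with $\rho_\star$ equal to the last state of the latest completed window. This proves the upper bound.

For the lower bound we use a standard packing argument, as in [3]. For an isometry $V\in\mathbb C^{(d-r)\times r}$, set

$$\rho_{V,\theta}=\frac1r\begin{pmatrix}\cos\theta\,I_r\\\sin\theta\,V\end{pmatrix}\begin{pmatrix}\cos\theta\,I_r\\\sin\theta\,V\end{pmatrix}^\dagger.$$

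For fixed $V'$ and Haar-random $V$, the function $\operatorname{Re}\operatorname{Tr}(V'^\dagger V)$ is centered and $\sqrt r$-Lipschitz. By concentration on the unitary group [28], it exceeds $r/2$ with probability $e^{-\Omega(rd)}$. Greedy selection therefore gives $e^{\Omega(rd)}$ isometries that pairwise satisfy $\|V-V'\|_{\rm F}^2\ge r$, and hence $\|V-V'\|_1\ge r/2$.

Choose $V$ uniformly from this family. Keep $\theta=0$ for an arbitrary time. Then increase $\theta$ by $\beta/2$ per step for

$$N=\Big\lfloor c\Big(\frac{rd}{\beta^2\log(1/\beta)}\Big)^{1/3}\Big\rfloor$$

steps, where $c$ is a small constant. We have $N\ge1$ when $rd$ is large. The sequence is admissible because $\|\partial_\theta\rho_{V,\theta}\|_1=2$. The final angle is $\theta_0=N\beta/2\le c$. Comparing off-diagonal blocks shows that the possible final states are at pairwise distance at least $\theta_0/4$.

The relative entropy of $\rho_{V,\theta}$ with respect to $\frac{\cos^2\theta}rI_r\oplus\frac{\sin^2\theta}{d-r}I_{d-r}$ is at most $\sin^2\theta\,\log(ed/\sin^2\theta)$. For $\beta/2\le\theta\le\theta_0$, this is $O(\theta_0^2\log(1/\beta))$, because $d\le1/\beta$. The Holevo information of all the copies about $V$ is therefore

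$$O\big(N\theta_0^2\log(1/\beta)\big)=O(c^3rd).$$

For small $c$ and large $rd$, Fano's inequality forces an error of at least $\theta_0/8$ with probability at least $1/2$. ∎

*Proof of Theorem 4.* We may assume that $A,B\ne0$ and that $D$ is a power of two. Put

$$F=\frac1{\sqrt2}\begin{pmatrix}A/\|A\|_{\rm F}\\B/\|B\|_{\rm F}\end{pmatrix}.$$

Then $\rho=FF^\dagger$ is a state with upper right block $AB^\dagger/(2\|A\|_{\rm F}\|B\|_{\rm F})$. It has the purification $\sum_{j,l}F_{jl}|j,l\rangle$.

Prepare this purification one qubit at a time, rotating each qubit according to its conditional probability given the earlier ones, and then apply the phases of the entries [29]. This requires $O(\log(dD))$ lookups in a table of $O(dD)$ angles, which can be computed in time $\widetilde O(dD)$.

By (F1), all of the at most $\mathcal T$ required copies can be prepared together with $\widetilde O(\mathcal T+dD)$ gates and total error at most $1/15$. Run the tomography algorithm on their first registers, and expand its output into a matrix in time $O(d^\omega)$. Return the upper right block multiplied by $2\|A\|_{\rm F}\|B\|_{\rm F}$. Taking a block does not increase the trace norm, which gives the stated error. ∎
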